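# Error Amplification in Human-Machine Interaction Processes Optimized via the Maximum Entropy Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

The AREA algorithm of Zheng and de Veciana alternates between fitting a maximum entropy model of a human and optimizing an entropy-regularized machine policy. If the fitted models are exact, it finds the optimal policy in one iteration. We determine how far this guarantee extends when each model is only $\delta$-accurate, in squared Hellinger distance, under the policy that collected its data. Assume that the total reward lies in $[0,1]$, the reward weight $\gamma>0$ is fixed, the initial policy is uniform, and the horizon $T$ is large. We show that the worst-case ratio between the regularized loss of the $n$th policy and $\delta$ is
$$e^{\Theta_\gamma(T/n)}\cdot T^{\Theta(1+\gamma)}.$$
Thus order $T/\log T$ iterations are necessary and sufficient to make the amplification polynomial in $T$. The degree of that polynomial grows linearly in $\gamma$ however long AREA runs, although a $\delta$-accurate fixed point loses only $O_\gamma(T\delta)$. The upper bound needs no Markov, realizability or coverage assumption. The lower bounds hold for the unmodified algorithm with exact moments, binary actions and polynomially many features.

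## 1 Introduction

Systems that interact with people often learn from the data that their own behavior produces. Zheng and de Veciana [1] formalized this loop as the Alternating Reward-Entropy Ascent (AREA) algorithm. They proved that AREA converges after one iteration if its features are rich enough to recover the human exactly [1, Appendix D]. They also suggested that, with suitable features, one iteration may deliver most of the gain. Features rarely describe a human exactly, so one would like a version of this result that tolerates a small error. There are three obstacles.

*Accuracy is local to a policy.* A model can be checked only under the policy that collected its data. The next policy may seek out the histories on which the model is wrong.

*Errors obstruct their own correction.* A wrong model can steer the machine away from histories that the optimal policy visits. The next model is then free to be wrong on those histories.

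*The loop forgets.* AREA fits each model to the latest data only. Something learned in one iteration can be lost in a later one.

*Contributions.* We quantify the combined effect for total rewards in $[0,1]$ and a fixed reward weight $\gamma$. Loss is measured in the regularized objective of [1], and each model is assumed $\delta$-accurate under its own data-collecting policy. From a uniform start and for large $T$, we prove that the worst-case loss of the $n$th policy, divided by $\delta$, is $e^{\Theta_\gamma(T/n)}T^{\Theta(1+\gamma)}$.

Our main example concerns the second factor. For $\gamma\ge24$ and large $T$, we construct a human and a feature set for which all of AREA's models are $\delta$-accurate, yet every policy that it computes loses at least $T^{\gamma/12-1}\delta$. In this example the existing errors jointly create a new error each time one is corrected. Accurate fixed points do not suffer this amplification, and a loop whose models stay accurate under all past policies can also avoid it. The proofs are in the appendices.

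## 2 Problem Formation

We use the setting of [1]. In each of $T$ rounds the machine picks $M_t\in\mathcal M$ and the human answers $H_t\in\mathcal H$, where both sets are finite. A human model $P$ and a machine policy $Q$ are collections of conditional distributions given the entire past. Their joint law is $PQ$. The true human is $P^*$ and the uniform policy is $U$.

The reward satisfies $0\le r(h^T,m^T)\le1$, so the range of a general reward is absorbed into $\gamma$. The symbols $c,C,T_0$ denote positive constants that depend only on $\gamma$ and may change from line to line.

### 2.1 Human model estimation

Given a policy $Q$ and a vector of features $\mathbf f$, the estimation step with exact moments solves
$$\max_P\Big\{\sum_{t=1}^T\mathbb H_{PQ}(H_t\mid H^{t-1},M^t)\ :\ E_{PQ}[\mathbf f]=E_{P^*Q}[\mathbf f]\Big\}.\tag{1}$$
We measure its error by the squared Hellinger distance $d(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$ between laws of the whole interaction. Recall that $d\le\mathrm{KL}$ and $d\le2\,\mathrm{TV}$.

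### 2.2 Machine optimization

Given a model $P$, the machine uses the policy $Q_P$ that maximizes $E_{PQ}[-\log Q(M^T\|H^T)+\gamma r]$. Here $Q(M^T\|H^T)$ is the product of the machine's conditional probabilities.

It is convenient to index time by the number $j=0,\dots,2T$ of moves made. The solution in [1] then reads
$$W^P_{2T}=\gamma r,\qquad W^P_j=\begin{cases}\log E_U[e^{W^P_{j+1}}\mid\text{first }j\text{ moves}],&j\text{ even},\\ E_P[W^P_{j+1}\mid\text{first }j\text{ moves}],&j\text{ odd}.\end{cases}$$
At even $j$, the policy $Q_P$ multiplies the uniform probability of an action by $e^{W^P_{j+1}-W^P_j}$. We call $W^P_j$ the *value* of the history. All values lie in $[0,\gamma]$.

Let $Z^P_j$ be the likelihood ratio $Q_P/U$ over the first $j$ moves. Then $\log Z^P$ is the sum of the increments of $W^P$ at machine moves, while the increments at human moves have mean zero under $P$. For every policy $Q$ and stopping time $\tau\le2T$ we therefore have
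$$E_{PQ}[\log Z^P_\tau]=E_{PQ}[W^P_\tau-W^P_0]\in[-\gamma,\gamma].\tag{2}$$

Let $L(Q)$ be the machine's objective against $P^*$, and let $Q^*=Q_{P^*}$. Taking $P=P^*$ and $\tau=2T$ in (2) gives
$$\mathrm{gap}(Q):=L(Q^*)-L(Q)=\mathrm{KL}(P^*Q\,\|\,P^*Q^*).\tag{3}$$

### 2.3 Closing the loop with inexact models

**Definition 1.** A *run* is a sequence $Q_0=U,P_0,Q_1,P_1,\dots$ with $Q_{n+1}=Q_{P_n}$. It is *$\delta$-accurate* if $d(P^*Q_n,P_nQ_n)\le\delta$ for all $n\ge0$. It is an *exact-moment run* if, for one fixed feature vector, each $P_n$ solves (1) with $Q=Q_n$.

Our upper bounds allow the models to come from any source, including noisy moments and the inequality constraints of [1]. Our lower bounds use exact-moment runs.

*Remark:* Problem (1) is equivalent to minimizing $\mathrm{KL}(P^*Q\|PQ)$ over the causal Gibbs family of the features [2]. An exact-moment run is thus $\delta$-accurate if, for each policy used, that family contains a model within divergence $\delta$ of the human. The one-iteration theorem of [1] is a case with $\delta=0$.

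**Definition 2.** The *amplification* $A(n,T)$ is the supremum of $\mathrm{gap}(Q_n)/\delta$ over all $\delta>0$, all instances with horizon $T$, and all $\delta$-accurate runs.

## 3 Related Work

*Alternating estimation and control:* Apart from [1], the closest work is that of Ross and Bagnell [3], who alternate model fitting and planning without assuming a correct model class. Their guarantee uses aggregated data and an exploration distribution that covers a good policy. AREA is given neither. For updates that use only the latest data, convergence is known under smoothness conditions that make the update a contraction [4, 5]. Just beyond that regime, stable points of performative prediction are hard to compute [6]. Oscillation caused by merging states is a classical phenomenon [7]. Theorem 4 measures what it can cost when every model predicts its own data accurately.

*Regularized reinforcement learning:* Entropy and KL regularization give fast statistical rates in exploration [8], in optimistic online learning [9], and in offline learning [10, 11]. These results concern algorithms that retain their data. Liu [12] bounds the probability of an event under the regularized optimum by a power of its probability under the reference policy. Our Lemma 3 is related to that bound. It compares the optima of two different models and carries an additional factor equal to the model error. That factor lets us iterate the estimate.

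*Techniques:* The idea of correcting a policy progressively along the horizon appears in forward training [13]. Lemma 3 uses the John–Nirenberg stopping argument [14]. Lemma 2 uses energy estimates of the kind familiar from exponential utility maximization [15]. Lemma 1(c) is the cut-and-paste identity of [16].

## 4 Robustness of AREA's Fixed Points

A fixed point is a policy that is optimal for the model fitted under that same policy. It provides the benchmark for the iterates.

**Theorem 1.** *If $Q=Q_{\hat P}$ and $d(P^*Q,\hat PQ)\le\delta$, then $\mathrm{gap}(Q)\le CT\delta$. Conversely, let $T\ge2$ and $0<\delta\le1$. There is a $\delta$-accurate exact-moment run, with binary actions and one feature, such that $Q_1=Q_2=\cdots$ and $\mathrm{gap}(Q_1)\ge cT\delta$.*

The proof is in Appendix A.

## 5 Iteration Complexity of AREA Algorithm

**Theorem 2.** *Every $\delta$-accurate run satisfies, for all $n\ge1$,*
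$$\mathrm{gap}(Q_n)\le C\big(Te^{CT/n}+T^{901(1+\gamma)}\big)\,\delta .$$
*For $n\ge2$ this holds with any initial policy in place of $U$.*

The proof is in Appendix B. Along an interaction generated by $Q^*$, it tracks the first time at which the history becomes much less likely under $Q_n$ than under $Q^*$. Outside a small exceptional event, that time moves forward in each iteration.

The exponential term cannot be avoided.

**Theorem 3.** *Let $T\ge T_0$ and $n\ge1$. For some $\delta>0$ there is a $\delta$-accurate exact-moment run, with binary actions and $T^{O(1)}$ features, such that*
$$\mathrm{gap}(Q_i)\ge c\,e^{cT/n}\,\delta\qquad\text{for }1\le i\le n.$$

The proof is in Appendix C. The example is a corridor of stages. Whenever a stage has rarely been visited, the fitted model induces behavior that makes the human leave at the end of that stage. AREA therefore advances by one stage per iteration.

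## 6 AREA Non-Convergence

A single corridor is eventually learned. The next example has many corridors at different points of progress. Their estimated values jointly divert the machine from the corridor that is about to be learned, and AREA then forgets that corridor.

**Theorem 4.** *Let $\gamma\ge24$ and $T\ge T_0$. For some $\delta\ge T^{-C}$ there is a $\delta$-accurate exact-moment run whose policies do not converge and satisfy*
$$\mathrm{gap}(Q_n)\ge T^{\gamma/12-1}\,\delta\qquad\text{for every }n\ge1.$$
*The actions are binary, the features are $T^{O(1)}$ indicator functions, and the reward lies in their span.*

The proof is in Appendix D. Combining the four theorems gives the amplification law.

**Corollary 1.** *There are absolute constants $\kappa_1,\kappa_2>0$ such that, for every $\gamma>0$, $T\ge T_0$ and $n\ge1$,*
$$c\,\frac Tn+\kappa_1(1+\gamma)\log T\ \le\ \log A(n,T)\ \le\ C\,\frac Tn+\kappa_2(1+\gamma)\log T .$$
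*The same holds if the supremum is restricted to exact-moment runs with binary actions.*

Indeed, Theorem 2 gives the upper bound. Theorem 1 for $\gamma<24$ and Theorem 4 for $\gamma\ge24$ give $\log A\ge\frac{1+\gamma}{25}\log T-C$. Averaging this with the bound $\log A\ge cT/n-C$ from Theorem 3 gives the lower bound.

*Remark:* Theorem 4 applies to every computed policy, so selecting the best iterate does not help. Adding the reward to the features, as recommended in [1], does not help either, since it already lies in their span.

The growth of the degree with $\gamma$ is caused by forgetting. It disappears when past data remain fitted, in the spirit of [3].

**Theorem 5.** *Suppose a run satisfies $d(P^*Q_i,P_nQ_i)\le\delta$ for all $1\le i\le n$. Then for all $n\ge1$,*
$$\mathrm{gap}(Q_{n+1})\le CT^2\big(n\delta+e^{-n/(2T)}\big).$$

For $\delta\le1/2$ and $n=\lceil2T\log(1/\delta)\rceil$, the loss is at most $CT^3\delta\log(1/\delta)$. The proof is in Appendix E.

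## 7 Conclusions

For bounded total reward and fixed $\gamma$, the one-iteration guarantee of AREA has a robust counterpart that holds for humans with arbitrary memory. Polynomial amplification takes order $T/\log T$ iterations in the worst case, and its degree is of order $1+\gamma$. Neither order can be improved. We have not determined the exact degree, or the dependence on $\gamma$ of the coefficient of $T/n$. The examples are worst-case constructions, so they are compatible with the fast convergence seen in the simulations of [1].

## A Proof of Theorem 1

Stopping times take values in $\{0,\dots,2T,\infty\}$, and sums over $j<\sigma$ are also restricted to $j<2T$. We write $\mu^\rho$ for the law under $\mu$ of the first $\min(\rho,2T)$ moves. We use freely that $\sqrt d$ is a metric and that $d$ does not increase under processing. We begin with three standard facts.

**Lemma 1.** *Let $\mu,\nu$ be laws of the interaction.*

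*(a) For a stopping time $\rho$, $\ d(\mu,\nu)\le3d(\mu^\rho,\nu^\rho)+3\mu(\rho<\infty)$.*

*(b) Let $\lambda_j$ be the ratio $\nu/\mu$ over the first $j$ moves, and let $\sigma$ be the first time that $\lambda_j\notin[1/2,2]$. Let $d_j$ be the distance $d$ between the two conditional laws of move $j+1$. Then*
$$\mu(\sigma<\infty)\le18\,d(\mu,\nu),\qquad E_\mu\sum_{j<\sigma}d_j\le\sqrt2\,d(\mu,\nu).$$

*(c) For any models and policies, $d(PQ,P'Q')=d(PQ',P'Q)$.*

**Proof:** (a) Paths with $\rho=\infty$ contribute at most $d(\mu^\rho,\nu^\rho)$. The other paths contribute at most $\mu(\rho<\infty)+\nu(\rho<\infty)$. Finally, $\nu(\rho<\infty)\le2\mu(\rho<\infty)+2d(\mu^\rho,\nu^\rho)$.

(b) Let $F_-$ and $F_+$ be the events that the exit occurs below and above the interval, at a history of positive $\mu$-probability. Then $\nu(F_-)\le\mu(F_-)/2$ and $\nu(F_+)\ge2\mu(F_+)$. Every event $F$ satisfies $d(\mu,\nu)\ge(\sqrt{\mu(F)}-\sqrt{\nu(F)})^2$. Hence $\mu(F_-)\le12d(\mu,\nu)$ and $\mu(F_+)\le6d(\mu,\nu)$.

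Under $\mu$, the conditional mean of $\sqrt{\lambda_{j+1}}$ is $\sqrt{\lambda_j}(1-d_j/2)$. So
$$d(\mu,\nu)=2-2E_\mu\sqrt{\lambda_{2T}}=E_\mu\sum_j\sqrt{\lambda_j}\,d_j,$$
and $\lambda_j\ge1/2$ for $j<\sigma$.

(c) Both sides equal $2-2\sum\sqrt{PP'QQ'}$. $\square$

**Lemma 2.** *Let $P,\hat P$ be any two models. Put $Q=Q_P$, $\hat Q=Q_{\hat P}$ and $\eta=d(P\hat Q,\hat P\hat Q)$. Then*
$$\mathrm{KL}(P\hat Q\|PQ)\le CT\eta,\qquad d(P\hat Q,PQ)\le C\eta,\qquad d(PQ,\hat PQ)\le C\eta.$$

**Proof:** Expectations are under $P\hat Q$, and $E_j$ conditions on the first $j$ moves. Take $\sigma$ and $d_j$ from Lemma 1(b) for the pair $(P\hat Q,\hat P\hat Q)$. Put $W=W^{\hat P}$ and $D=W^P-W^{\hat P}$, so that $|D|\le\gamma$ and $D_{2T}=0$. We write $\Delta$ for the increment from $j$ to $j+1$ and often omit the index $j$.

At a machine move $Q/\hat Q=e^{\Delta D}$. Let $k_j\in[0,2\gamma]$ be the KL divergence of $\hat Q$ from $Q$ at that move. Then
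$$E_je^{\Delta D}=1,\qquad E_j\Delta D=-k_j,\qquad E_j\Delta W\ge0,$$
where the last quantity is the KL divergence of $\hat Q$ from $U$. At a human move put $\epsilon_j=E_j\Delta W$, so that $E_j\Delta D=-\epsilon_j$. Set $k_j=0$ at human moves and $\epsilon_j=0$ at machine moves. With all sums over $j<\sigma$, define
$$\mathsf K=E\sum k_j,\quad\mathsf V=E\sum(\Delta D)^2,\quad\mathsf S=E\sum|D\epsilon_j|,\quad\mathsf R=E\sum D^2(\Delta W)^2.$$

*Step 1.* The function $\psi(x)=e^x-1-x$ is nonnegative and strongly convex on $[-2\gamma,2\gamma]$. At a machine move,
$$E_j\Delta\psi(D)=k_j=E_j\psi(\Delta D)\ge cE_j(\Delta D)^2.$$
At a human move, $E_j\Delta\psi(D)\ge cE_j(\Delta D)^2-C|D\epsilon_j|$. Sum over $j<\sigma$. The final value of $D$ is zero unless $\sigma<\infty$, which has probability at most $18\eta$. Therefore
$$\mathsf K+\mathsf V\le C(\mathsf S+\eta).\tag{4}$$

*Step 2.* Multiply $D_{j+1}^2\ge D^2+2D\Delta D$ by $W_{j+1}^2$. The cross term that arises satisfies
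$$|2D\Delta D\,(W_j+W_{j+1})\Delta W|\le\tfrac12D^2(\Delta W)^2+8\gamma^2(\Delta D)^2.$$
This gives
$$\Delta(D^2W^2)\ge\tfrac12D^2(\Delta W)^2+2D^2W\Delta W+2DW^2\Delta D-8\gamma^2(\Delta D)^2.$$
The two middle terms together have conditional mean at least $-2\gamma^3k_j-4\gamma^2|D\epsilon_j|$. Summing as before and using (4), we obtain $\mathsf R\le C(\mathsf S+\eta)$.

*Step 3.* At a human move, $\epsilon_j=\sum_h(P-\hat P)\Delta W$, where $P,\hat P$ now denote the conditional probabilities of the answer $h$. Write
$$P-\hat P=2\sqrt P\big(\sqrt P-\sqrt{\hat P}\big)-\big(\sqrt P-\sqrt{\hat P}\big)^2.$$
Cauchy–Schwarz gives $|\epsilon_j|\le2\sqrt{d_jE_j(\Delta W)^2}+\gamma d_j$. A second application, with Lemma 1(b) and Step 2, yields
$$\mathsf S\le C\sqrt{\mathsf R\eta}+C\eta\le C\sqrt{(\mathsf S+\eta)\eta}+C\eta.$$
Thus $\mathsf S\le C\eta$, and so $\mathsf K\le C\eta$ by (4).

*Step 4.* The moves from time $\sigma$ onward add at most $2\gamma T\cdot18\eta$ to the KL divergence. This proves the first claim. The laws $P\hat Q$ and $PQ$ stopped at $\sigma$ have KL divergence $\mathsf K$, so Lemma 1(a) proves the second. By Lemma 1(c) and the triangle inequality, $d(P\hat Q,\hat PQ)=d(PQ,\hat P\hat Q)\le C\eta$. Together with the second claim, this proves the third. $\square$

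The upper bound in Theorem 1 follows from (3) and Lemma 2 with $P=P^*$.

For the lower bound, let the human answer $H_1=1$ with probability $\delta/2$. After $H_1=1$ the human always answers 0. After $H_1=0$ the answers are fair coins. If $h_1=1$ and some later answer is 1, the reward is the machine's action in the first such later round. Otherwise the reward is 0. The true reward is thus always 0, and $Q^*$ is uniform on all histories possible under $P^*$.

Use the single feature $\mathbf 1_{\{h_1=1\}}$. For every policy of full support, the solution of (1) is correct in round 1 and uses fair coins afterwards. Its total variation error is at most $\delta/2$, so the run is $\delta$-accurate.

Let $\varphi(x)=1/(1+e^{-x})$. Under this model, after $H_1=1$ and as long as the later answers are 0, action 1 has value $\gamma/2$ more than action 0. The machine therefore plays it with probability $\varphi(\gamma/2)>1/2$. By (3), the gap is at least $c(T-1)\delta$. $\square$

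## B Proof of Theorem 2

Put $\mu=P^*Q^*$ and $e_n=d(P^*Q^*,P_nQ^*)$. Lemma 2 with $(P,\hat P)=(P_n,P^*)$ gives $d(P^*Q_{n+1},P_nQ_{n+1})\le Ce_n$. Applying it again with $(P^*,P_n)$ gives
$$\mathrm{gap}(Q_{n+1})\le CTe_n,\qquad d(\mu,P^*Q_{n+1})\le Ce_n.\tag{5}$$
Since $Q^*/U\le e^{\gamma T}$, we have $e_0\le e^{\gamma T}\delta$. This proves the theorem for $Q_1$. The rest of the proof does not use $Q_0$.

For $n\ge1$, let $Y^n_j$ be the ratio $Q^*/Q_n$ over the first $j$ moves. It changes only at machine moves, and then by a factor of at most $e^{2\gamma}$. Fix $\Lambda\ge2$ and define three stopping times:

- $\rho'_n$ is the first time that $Y^n>\Lambda$.
- $\rho_n$ is the first time that $Y^n>\Lambda^2$.
- $\sigma_n$ is the first time that the likelihood ratio $P_n/P^*$ leaves $[1/2,2]$.

When finite, $\rho'_n$ and $\rho_n$ are odd and $\sigma_n$ is even. Changing the policy from $Q^*$ to $Q_n$ multiplies the probability of a history by $1/Y^n$, under either model. Lemma 1(b) and (a) therefore give
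$$\mu(\sigma_n<\rho_n)\le18\Lambda^2\delta,\qquad e_n\le3e^{2\gamma}\Lambda^2\delta+3\mu(\rho_n<\infty).\tag{6}$$

Put $g=1+\gamma$ and $\beta=1/(150g)$.

**Lemma 3.** *For all $\Lambda\ge2$, $\ \mu(\rho'_{n+1}<\sigma_n)\le Ce_n\Lambda^{-\beta}$.*

**Proof:** Write $Y=Y^{n+1}=Z^*/\hat Z$, where $Z^*=Z^{P^*}$ and $\hat Z=Z^{P_n}$. We first claim that, from any $\mu$-possible history before $\sigma_n$, the conditional probability that $\log Y$ rises by more than $96g$ before $\sigma_n$ is at most $1/2$.

Condition on such a history and normalize $Y,Z^*,\hat Z$ to equal 1 there. Identity (2) applies to the remaining interaction. Let $\tau$ be the first time that $\log Z^*>4g$ or $\log Y>96g$, and let $\tau=2T$ if neither occurs.

Under $\mu$ we have $E\log Z^*_\tau\le\gamma$ and $E(\log Z^*_\tau)^-\le E[1/Z^*_\tau]=1$. Markov's inequality gives $\mu(\log Z^*_\tau>4g)\le1/4$.

Under $P_nQ^*$ we have $\log Z^*_\tau\le4g+\gamma$, and $E[-\log\hat Z_\tau]\le\gamma$ by (2). Also $E[1/Y_\tau]=1$. Hence $E(\log Y_\tau)^+\le6g$, and $P_nQ^*(\log Y_\tau>96g)\le1/16$. Before $\sigma_n$, the conditional likelihood ratio $P^*/P_n$ is at most 4. So $\mu(\log Y_\tau>96g,\ \tau<\sigma_n)\le1/4$. Adding the two bounds proves the claim.

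Now return to time 0, and let $t_k$ be the first time that $\log Y>\log2+98gk$. By Lemma 1(b) and (5), $\mu(t_0<\infty)\le Ce_n$. The overshoot at $t_k$ is at most $2g$. The claim then gives $\mu(t_k<\sigma_n)\le Ce_n2^{-k}$ by induction. Take $k=\lfloor\log(\Lambda/2)/(98g)\rfloor$ and note that $(\log2)/98>1/150$. $\square$

Let $B_i=\{\sigma_i<\rho_i\}\cup\{\rho'_{i+1}<\sigma_i\}$. Suppose that $\rho_{i+1}<\infty$ and $B_i$ does not occur. Then $\rho_i\le\sigma_i\le\rho'_{i+1}$, and parity makes both inequalities strict. So $Y^{i+1}\le\Lambda$ at time $\rho_i$. Exceeding $\Lambda^2$ takes at least $(\log\Lambda)/(2\gamma)$ further rounds, and hence
$$\rho_{i+1}\ge\rho_i+(\log\Lambda)/\gamma.$$

Let $w=\lceil2\gamma T/\log\Lambda\rceil\le CT$ and $n>w$. If $\rho_n<\infty$, then one of $B_{n-w},\dots,B_{n-1}$ occurs, since otherwise $\rho_n>2T$. By (6) and Lemma 3,
$$e_n\le CT\Big(\Lambda^2\delta+\Lambda^{-\beta}\max_{n-w\le i<n}e_i\Big).\tag{7}$$

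It remains to solve this recursion. Suppose that $e_i\le x\delta$ for all $i\ge m$, where $m\ge1$ and $x\ge8$. Taking $\Lambda=x^{1/3}$ in (7) gives
$$e_n\le C_1Tx^{1-\beta/3}\delta\qquad\text{for all }n\ge m+\lceil6\gamma T/\log x\rceil,$$
where $C_1\ge2$ depends only on $\gamma$. Put $\alpha=1-\beta/6$ and $x_*=(C_1T)^{6/\beta}$. If $x\ge x_*$, the last bound is at most $x^\alpha\delta$.

Define $x_k=\exp(2\gamma T\alpha^k)$, $n_0=1$ and $n_{k+1}=n_k+\lceil3\alpha^{-k}\rceil$. Since $Y^n\le e^{2\gamma T}$, we have $e_n\le x_0\delta$ for all $n\ge1$. By induction,
$$e_n\le\max(x_k,x_*)\,\delta\qquad\text{for all }n\ge n_k.$$
Given $n\ge1$, choose $k$ with $n_k\le n<n_{k+1}$. Then $n\le\sum_{i\le k}4\alpha^{-i}\le24\alpha^{-k}/\beta$, so $x_k\le e^{CT/n}$. Since $6/\beta=900g$ and $1/n\le2/(n+1)$, inequality (5) proves the theorem for $Q_{n+1}$. $\square$

## C Proof of Theorem 3

Sections C.1 to C.3 develop a construction that is also used in Appendix D. Throughout, $\mathcal H=\mathcal M=\{0,1\}$.

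### C.1 State features and coin trees

Let $X_t$ be a *state* with a fixed initial value, where $X_{t+1}$ is a function of $(t,X_t,M_t,H_t)$. Let the reward be a function of $X_{T+1}$. As features, take the indicators of $\{X_t=x,M_t=m,H_t=h\}$ for all $t,x,m,h$. The reward lies in their span. Call a policy *Markov* if it depends only on the round and the state.

**Lemma 4.** *If $Q$ is Markov and has full support, then the solution of (1) is*
$$\hat P(h\mid t,x,m)=P^*Q(H_t=h\mid X_t=x,M_t=m),$$
*uniquely on histories of positive probability. Moreover, $Q_{\hat P}$ is Markov.*

**Proof:** Induction on $t$ shows that $\hat P$ matches all the moments. For any feasible $P$,
$$\mathbb H_{PQ}(H_t\mid H^{t-1},M^t)\le\mathbb H_{PQ}(H_t\mid X_t,M_t),$$
and the right side is fixed by the moments. Equality for all $t$ holds exactly when $P=\hat P$ almost surely. We complete $\hat P$ by fair coins at unreachable states. The values of $\hat P$ at the start of a round then depend only on the round and the state, so $Q_{\hat P}$ is Markov. $\square$

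The support of $\hat P$ does not depend on $Q$, and it contains the support of $P^*$. Choices made on histories outside it therefore affect nothing below.

A *coin tree* is a finite decision tree in which each round consists of a binary machine move and a fair coin, with values in $[0,\gamma]$ at the leaves. The recursion of Section 2.2 assigns a probability to each leaf.

**Lemma 5.** *Consider a coin tree with at most $m$ rounds.*

*(a) Changing one leaf value changes the value $i$ rounds above that leaf by at most $\gamma2^{-i}$. It changes every leaf probability by a factor of at most $e^\gamma$.*

*(b) Changing all leaf values by at most $\epsilon$ changes every leaf probability by a factor of at most $e^{2m\epsilon}$.*

**Proof:** Both steps of the value recursion are 1-Lipschitz in the maximum norm, and a coin halves a change confined to one of its outcomes. An action has probability $\varphi(x)$, where $x$ is its value minus that of the other action, and $\log\varphi$ is 1-Lipschitz. In (a), only decisions above the changed leaf are affected, by a total of at most $\sum_{i\ge1}\gamma2^{-i}$. In (b), each difference changes by at most $2\epsilon$. $\square$

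### C.2 The human

To *end with reward $v$* means to enter an absorbing state that records $v$, after which the human answers 0. In round 1 the human announces, by a fair coin, whether it is *regular* or a *decoy*.

*Funnel.* A regular human first goes through $k$ rounds in which its answers are fair coins. In each of them, action 0 ends with reward 0, and action 1 followed by answer 1 ends with reward 1. Otherwise the interaction continues.

The funnel is a coin tree with one surviving leaf. Let $\pi$ be the probability of reaching that leaf, including the coin of round 1, when the leaf has value 0. By Lemma 5(a), this probability lies in $[e^{-\gamma}\pi,e^\gamma\pi]$ for any leaf value. In each round, action 1 has value at least $\gamma/2$ and action 0 has value 0. Under $U$ the probability is therefore at most $(2\varphi(\gamma/2))^{-k}\pi=e^{-ck}\pi$.

*Corridors.* After the funnel, a regular human enters one of $K\le T$ corridors. A corridor is a sequence of *stages*. Each stage has $N$ ordinary rounds followed by one test round.

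- In an ordinary round, answer 1 ends with reward equal to the current machine action. A regular human always answers 0.
- In a test round, answer 1 ends with a prescribed *test reward* in $\{0,1\}$. A regular human answers 1 exactly when the fraction of ones among the machine's $N$ ordinary actions in that stage exceeds $\frac12[\varphi(\gamma/3)+\varphi(2\gamma/3)]$. Otherwise it *passes* the test.

Passing the last test ends with reward 0. Inside a corridor, the state records only which corridor it is. In particular, it does not record the machine's past actions.

*Decoys.* Each stage has a *decoy weight* in an interval $[b',b]$, where $b'>0$. During the funnel rounds, a decoy announces in binary either "never" or a pair consisting of a corridor and one of its ordinary rounds. The unconditional probability of each pair is the decoy weight of its stage. This is possible if $KTb\le1/2$.

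Announcing "never" ends with reward 0. Otherwise the state stores the announcement until the announced round begins, and then becomes the state of the announced corridor. In that round the decoy answers 1. The state thus does not distinguish a decoy from a regular human inside a corridor. The number of states is $T^{O(1)}$.

*Parameters.* We will prescribe the ratios of the decoy weights to $\pi$. By Hoeffding's inequality, there is $\zeta=e^{-cN}$ with the following property. Suppose that the ordinary actions of a stage are independent with mean $q$. Then the test is passed with probability at least $1-\zeta$ if $q\le\varphi(\gamma/3)$, and at most $\zeta$ if $q\ge\varphi(2\gamma/3)$.

Choose $k$ and $N$ of order $\log(T\pi/b')$. Make them large enough that the announcement fits in the funnel rounds, the funnel is survived with probability at most $b'/2$ under $U$, and
$$e^\gamma\pi\zeta\le b'/2,\qquad\max(\zeta,3^{-N})\le T^{-2}.\tag{8}$$

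### C.3 One AREA iteration

By Lemma 4, all the policies $Q_n$ are Markov, and all the models $P_n$ are correct outside the corridors. In particular, for $n\ge1$ the funnel is survived with probability in $[e^{-\gamma}\pi,e^\gamma\pi]$.

The *mass* of a stage under $Q_n$ is the probability that the human is regular and enters it. Call a stage *seen* if its mass is at least twice its decoy weight, and *unseen* if its mass is at most half of that weight. Call it *open* if its test is passed with conditional probability at least $1-\zeta$, and *closed* if that probability is at most $\zeta$.

By (8), any sequence of open stages retains at least half of its entering mass, and every stage after a closed one is unseen. Under $Q_0=U$, all stages are open and unseen.

**Lemma 6.** *For $T\ge T_0$ the following hold.*

*(a) A stage seen under $Q_n$ is open under $Q_{n+1}$. A stage unseen under $Q_n$ is closed under $Q_{n+1}$.*

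*(b) If every stage is open or closed under $Q_n$, then $d(P^*Q_n,P_nQ_n)\le6KTb$.*

*(c) If every corridor has a closed stage under $Q_n$, then $\mathrm{gap}(Q_n)\ge c\pi$.*

**Proof:** Consider a stage with mass $a$, decoy weight $w$ and passing probability $p$. By Lemma 4, $P_n$ assigns answer 1 the probability
$$\theta=\frac w{a+w}\ \text{ in an ordinary round},\qquad1-p\ \text{ in the test round},\tag{9}$$
whatever the machine does.

(a) In an ordinary round both actions have the same continuation value, so their values differ by exactly $\gamma\theta$. Under $Q_{n+1}$ the ordinary actions are therefore independent with mean $\varphi(\gamma\theta)$. A seen stage has $\theta\le1/3$ and an unseen stage has $\theta\ge2/3$.

(b) By a stepwise coupling, the total variation error is at most the expected sum, under $P^*Q_n$, of the one-step total variation errors. An ordinary round contributes $a\theta+w(1-\theta)\le2b$. A test round contributes $2ap(1-p)\le2e^\gamma\pi\zeta\le b$. There are at most $KT$ such terms, and $d\le2\,\mathrm{TV}$.

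(c) Let $F$ be the event that a regular human passes all the tests of its corridor. Then $P^*Q_n(F)\le e^\gamma\pi\zeta$. Under $Q^*$, the funnel is survived with probability at least $e^{-\gamma}\pi$. Inside a corridor a regular human is deterministic, so the ratio $Q^*/U$ over the corridor telescopes to the exponential of a difference of two values. It is thus at least $e^{-\gamma}$. Under $U$, all tests are passed with probability at least $1/2$. Hence $P^*Q^*(F)\ge e^{-2\gamma}\pi/2$. By (3),
$$\mathrm{gap}(Q_n)\ge\Big(\sqrt{P^*Q^*(F)}-\sqrt{P^*Q_n(F)}\Big)^2\ge c\pi.\qquad\square$$

### C.4 A single corridor

Let $R=e^{c_0T/n}$, where $c_0>0$ is a small constant depending on $\gamma$. If $R<T^2$, the example of Theorem 1 already has ratio at least $cT\ge c\sqrt R$.

Otherwise take one corridor with $n$ stages, all test rewards 0, and $b=b'=\pi/R$. Then $Tb\le1/2$. The construction needs $1+k+n(N+1)\le Cn\log R$ rounds, which is at most $T$ for small $c_0$.

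We claim that for all $i\ge1$, the stages before stage $i$ are open under $Q_i$ and the others are closed. For $i=1$ this follows from Lemma 6(a). Suppose it holds for $i$. The stages up to $i$ then have mass at least $e^{-\gamma}\pi/2\ge2b$ and are seen. The later stages are unseen. Lemma 6(a) gives the claim for $i+1$.

By Lemma 6(b), the run is $\delta$-accurate with $\delta=6T\pi/R$. By Lemma 6(c), for $1\le i\le n$,
$$\mathrm{gap}(Q_i)/\delta\ge cR/T\ge c\sqrt R.\qquad\square$$

## D Proof of Theorem 4

Let $K=16^\ell$ be the largest power of 16 not exceeding $T/\log^2T$. Put
$$R=e^{\gamma\ell/4}=K^{\gamma/(4\log16)}.$$
Since $4\log16<12$, we have $R/T^{\gamma/12}\to\infty$ as $T\to\infty$. As $\gamma\ge24$, it follows that $R\ge T^2$ for large $T$.

### D.1 Selecting a corridor

Number the corridors $1,\dots,K$. Also identify each corridor $y$ with a pair $(y',y'')$, where each component is one of the $4^\ell$ sequences of moves over $\ell$ rounds.

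Between the funnel and the corridors we insert a *selector*. In its first round the machine's action is ignored, and a fair coin chooses one of two orders. Then come $2\ell$ rounds in which the human tosses fair coins. Their moves are read as $(y',y'')$ in the first order and as $(y'',y')$ in the second, and the human enters corridor $y$. Within the selector the state records the order and these moves, which takes $O(K)$ states.

For $\ell$-round sequences $u,v$, let $\chi(u,v)=1$ if they differ and their first difference is a machine move. Otherwise let $\chi(u,v)=0$. For a *target* corridor $z$, define
$$v_z(y)=\begin{cases}\chi(y'',z''),&y'=z',\\ \chi(y',z'),&y''=z'',\\0,&\text{otherwise}.\end{cases}$$
The first two cases agree when $y=z$.

**Lemma 7.** *Let $V_y\in[0,\gamma]$ be the value on entering corridor $y$. Let $p(y)$ be the resulting probability that the selector leads to $y$. There is $C_2\ge1$, depending only on $\gamma$, such that the following hold.*

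*(a) Always $p(y)\ge e^{-2\gamma\ell}/K$.*

*(b) If all $V_y$ are within $1/\ell$ of one another, then $p(y)\ge1/(C_2K)$ for all $y$.*

*(c) If $|V_y-\gamma v_z(y)|\le1/\ell$ for all but at most one $y$, then $p(z)\le C_2/(KR)$, and $p(y)\ge1/(C_2K)$ for all $y\ne z$.*

**Proof:** Every action has probability at least $e^{-\gamma}/2$, which gives (a). Each order is a coin tree, so Lemma 5(b) gives (b).

For (c), Lemma 5 lets us assume $V_y=\gamma v_z(y)$ for all $y$, at the cost of a factor $e^{\gamma+4}$. Consider the first order. If $y'\ne z'$, the subtree below $y'$ has at most one nonzero leaf. By Lemma 5(a), its leaves have conditional probabilities within a constant factor of $4^{-\ell}$, and its root has value at most $\gamma2^{-\ell}$.

The first $\ell$ rounds thus form a coin tree in which all leaves but one have values within $\gamma2^{-\ell}$ of 0. By Lemma 5, every first component has probability within a constant factor of $4^{-\ell}$. Hence $p(y)\ge c/K$ whenever $y'\ne z'$. The second order gives the same bound whenever $y''\ne z''$.

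Now consider the path $z''$ in the subtree below $z'$. In each round, the action that leaves this path has value $\gamma$. The action that stays has value at most $\gamma/2$, because with probability $1/2$ the coin then leaves the path for a subtree of value 0. The machine therefore stays with probability at most $\varphi(-\gamma/2)\le e^{-\gamma/4}/2$. So $z''$ has conditional probability at most $4^{-\ell}/R$. The second order is symmetric, and thus $p(z)\le C/(KR)$. $\square$

### D.2 The corridors

Corridor $y$ has $y+K$ stages. Its first $y$ stages have decoy weight $b'$ and its last $K$ stages have decoy weight $b$, where
$$b'=\frac{e^{-\gamma-2\gamma\ell}\pi}{4K},\qquad b=\frac{2e^\gamma C_2\pi}{KR}.$$
The test reward of stage $s$ in corridor $y$ is $v_{s+1}(y)$. Target indices and all congruences below are taken modulo $K$.

Here $\log(\pi/b')=O(\log T)$, so $k,N=O(\log T)$. For large $T$ the construction fits in $2+k+2\ell+2K(N+1)\le T$ rounds, and $KTb\le CT/R\le1/2$.

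For $n\ge1$, let $s_n(y)$ be the largest integer $s\le\min(n,y+K)$ with $s\equiv n$. It starts at 1 and increases by one in each iteration, except that it returns from $y+K$ to $y+1$.

**Lemma 8.** *For $T\ge T_0$ and every $n\ge1$, the following hold under $Q_n$.*

*(i) In corridor $y$, the stages before $s_n(y)$ are open and the others are closed.*

*(ii) If $y\not\equiv n$, then $p(y)\ge1/(C_2K)$. If $y\equiv n$ and $n\ge2$, then $p(y)\le C_2/(KR)$.*

**Proof:** Under $Q_0$ all stages are unseen, so (i) holds for $n=1$. Under $Q_0$ the first stages of all corridors also have the same mass and the same decoy weight. They therefore have the same $\theta\ge2/3$ in (9). Each of their ordinary rounds contracts a difference of continuation values by a factor $1-\theta\le1/3$. So the entry values under $P_0$ differ by at most $\gamma3^{-N}\le1/\ell$. Lemma 7(b) gives (ii) for $n=1$.

Assume that both statements hold for $n$.

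*Case $y\not\equiv n$.* Here $s_n(y)<y+K$. The stages up to $s_n(y)$ have mass at least $e^{-\gamma}\pi/(2C_2K)\ge cRb$. They are therefore seen, with $\theta\le C/R$. The later stages are unseen. By Lemma 6(a), statement (i) holds for $n+1$ in this corridor.

By (9), the model $P_n$ predicts that a human entering this corridor ends at the test of stage $s_n(y)$, except with probability at most $T(C/R+\zeta)\le C/T$. This holds under every policy. The reward of that test is $v_{n+1}(y)$, because $s_n(y)\equiv n$. The entry value $V_y$ is the maximum over policies of $\gamma$ times the expected reward minus the KL divergence from $U$. Dropping the divergence gives an upper bound on $V_y$, and choosing $U$ gives a lower bound. Hence
$$|V_y-\gamma v_{n+1}(y)|\le C/T\le1/\ell.\tag{10}$$

*Case $y\equiv n$.* Here $s_n(y)\in\{y,y+K\}$. By Lemma 7(a), the corridor is entered with mass at least $4b'$, so its first $y$ stages are seen. If $n=y$, its last $K$ stages are unseen because stage $y$ is closed. If $n>y$, they are unseen because (ii) bounds the entering mass by $b/2$. In both situations, Lemma 6(a) shows that under $Q_{n+1}$ the first $y$ stages are open and the others are closed. This agrees with $s_{n+1}(y)=y+1$.

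Finally, (10) holds for all corridors but one. Lemma 7(c) with target $n+1$ gives (ii) for $n+1$. $\square$

By Lemma 8(i) and Lemma 6(b), the run is $\delta$-accurate with
$$\delta=6KTb=12e^\gamma C_2\,\pi T/R.$$
Since $\pi\ge4^{-k}/2$, we have $\delta\ge T^{-C}$. For every $n\ge1$, each corridor has a closed stage. Lemma 6(c) therefore gives, for large $T$,
$$\mathrm{gap}(Q_n)/\delta\ge cR/T\ge T^{\gamma/12-1}.$$
Stage $y+1$ of corridor $y$ is open infinitely often and closed infinitely often, so the policies do not converge. $\square$

## E Proof of Theorem 5

We keep the notation of Appendix B. Put $\bar\rho_n=\max_{1\le i\le n}\rho_i$ and $u_n=\mu(\bar\rho_n<\infty)$.

At any time before $\bar\rho_n$, some $i\le n$ has $Y^i\le\Lambda^2$. At time $\min(\bar\rho_n,2T)$, some $i\le n$ has $Y^i\le e^{2\gamma}\Lambda^2$. Since $P_n$ is accurate under each $Q_i$, summing the argument for (6) over $i$ gives
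$$\mu(\sigma_n<\bar\rho_n)\le18n\Lambda^2\delta,\qquad e_n\le3e^{2\gamma}n\Lambda^2\delta+3u_n.$$

Choose $\Lambda$ to be a sufficiently large constant depending on $\gamma$. Lemma 3 then gives $\mu(\rho'_{n+1}<\sigma_n)\le u_n/2+Cn\delta$. Outside this event and the event $\{\sigma_n<\bar\rho_n\}$, parity shows that $\bar\rho_n<\infty$ implies $\bar\rho_{n+1}>\bar\rho_n$.

Let $\Phi_n$ be the $\mu$-expected number of odd $j$ with $\bar\rho_n\le j<2T$. Then $u_n\le\Phi_n\le Tu_n$. Since $\bar\rho_n$ is nondecreasing in $n$,
$$\Phi_{n+1}\le\Phi_n-\frac{u_n}2+Cn\delta\le\Big(1-\frac1{2T}\Big)\Phi_n+Cn\delta.$$
It follows that $u_n\le\Phi_n\le CT(e^{-n/(2T)}+n\delta)$. The same bound then holds for $e_n$, and (5) completes the proof. $\square$
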